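# Synaptic Transmission: The Limits of Linear Read-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Manwani and Koch bounded the capacity of an unreliable synapse from below by computing how well a Wiener filter recovers a Gaussian stimulus from one particular Poisson encoder. We determine how far this calculation can be improved by changing the encoder. The stimulus is white and band-limited, the synapses are static, the decoder is linear, and the encoder is any stationary point process with finite second moments. Let $R$ be the firing rate divided by the bandwidth and by the synaptic noise factor. As $R\to\infty$, the least mean-square error is $(1+o(1))\ln R/R$, so no spike train attains the $1/R$ law of the linear theory. The best reconstruction bound on the information rate is $\ln R-\ln\ln\ln R+c+o(1)$ nats per second per hertz, where $c$ solves a variational problem and lies between $0.30$ and $0.62$. We also find the leading term of both optima at low firing rates, in the absence of voltage noise.

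## 1 Introduction

Linear stimulus reconstruction (Bialek *et al.*, 1991) is a standard way to measure what a spike train says about its input. Manwani and Koch (1998, 2001) applied it to a synapse with release failures and variable quantal size. In the 1998 paper the firing rate is a linear function of a Gaussian stimulus, with its mean set at three standard deviations so that it is seldom negative. The resulting error is of order $1/\lambda$ at high mean rates $\lambda$, and the information rates are small. This leaves open how much of the performance is set by the synapse and how much by the encoder.

Earlier work that we know of treats restricted families of encoders. Gabbiani (1996) optimized the filter of linear and half-wave rectifying neurons and found a ceiling of 1.13 bits per spike. Steinmetz *et al.* (2001) evaluated integrate-and-fire and biophysical models. In optical communication, where the signal is also nonnegative, Ying *et al.* (2014) optimized over memoryless nonlinearities of bounded range. Zhou and Zhang (2017) computed the rates of specific schemes, some of which place their distortion at frequencies that the receiver discards. We use that idea too.

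Here we keep the synapse and the Wiener filter, take a white band-limited stimulus, and optimize over all stationary encoders with finite second moments. We obtain three results.

- At high rates the least error is asymptotic to $\ln R/R$, with $R$ the normalized rate defined below. Among Poisson encoders, confining the firing rate to the stimulus band costs a factor of exactly four (Theorem 1).
- At high rates the best information bound falls short of $\ln R$ per unit bandwidth by a triple logarithm (Theorem 2).
- At low rates, without voltage noise, the best information bound per spike grows logarithmically, with an explicit coefficient (Theorem 3).

The main step is Lemma 2, which shows that a nonnegative process of unit mean can follow a Gaussian process faithfully only at a small modulation depth. It covers encoders that have unlimited memory and hide distortion of any power in any set of frequencies.

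## 2 The Synaptic Channel

The stimulus $m(t)$ is stationary and Gaussian, with mean zero, unit variance and a flat spectrum on $|f|\le B$. An *encoder* is a spike train $s(t)=\sum_i\delta(t-t_i)$, jointly stationary with $m$, whose mean rate is $\lambda$ and whose counts have finite variance. Neither encoder nor decoder need be causal.

Each spike reaches $n$ independent synapses. Each synapse releases with probability $p$, and a release has a random amplitude with coefficient of variation $CV_a$. After normalization, the total amplitudes $A_i$ are i.i.d., independent of $(m,s)$, with mean 1 and variance

$$\nu=\frac{1-p+CV_a^2}{np}.$$

We fix $\nu>0$. The post-synaptic voltage is $\sum_iA_ih(t-t_i)$ plus independent noise with spectrum $S_{nn}$. We assume that the transform $H$ of the EPSP $h$ does not vanish on the band, and that $S_{nn}/|H|^2$ is bounded there.

We treat two classes of encoders together.

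- **All encoders.** Put $x=s/\lambda$ and $R=\lambda/(\nu B)$.
- **Poisson encoders.** Given $m$ and a jointly stationary process $x\ge0$ of unit mean and finite variance, $s$ is Poisson with rate $\lambda x(t)$. Put $R=\lambda/((1+\nu)B)$.

For $n=1$, the factor $1+\nu$ is the $N_{syn}$ of Manwani and Koch.

In the proofs we choose units with $B=1$. We write $\langle\cdot\rangle$ for the average over $[-1,1]$ and $|F|$ for the fraction of the frequency range occupied by a set $F$. Expectation is $\mathbb E$, and $C$ denotes a constant that may change from line to line.

After undoing $h$ and dividing by $\lambda$, the decoder sees $x$ plus a noise uncorrelated with $m$ and $x$. In both classes its density on the band satisfies $1/R\le\eta(f)\le(1+o(1))/R$ as $R\to\infty$. Write

$$x=1+X+z,$$

where $X$ is a linearly filtered version of $m$ and $z$ is uncorrelated with $m$. Let $P$ be the spectral density of $X$. Let $Z$ be the density of the absolutely continuous part of the spectrum of $z$; the Wiener filter removes any singular part at no cost. The relative error spectrum, the mean-square error and the information bound (in nats) are

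$$r=\frac{Z+\eta}{P+Z+\eta},\qquad E=\langle r\rangle,\qquad I_{lb}=-B\langle\ln r\rangle. \tag{1}$$

Let $E^*$ be the infimum of $E$, and $I^*$ the supremum of $I_{lb}$, over the chosen class at rate $\lambda$.

We shall test the positivity of $x$ against nonnegative band-limited kernels. Let $\Phi_b$ be the set of probability densities $\varphi$ whose Fourier transform vanishes outside $[-b,b]$. It contains the Fejér kernel $\psi_b$, for which $\hat\psi_b=(1-|f|/b)_+$ and $\psi_b(0)=b$. Every $\varphi\in\Phi_b$ satisfies

$$\int_{-b}^{b}\frac{|\hat\varphi(f)|^2}{b-|f|}\,df\le1. \tag{2}$$

Indeed, by the Fejér–Riesz–Akhiezer factorization (Boas, 1954), $\hat\varphi(f)=\int g(u+f)\overline{g(u)}\,du$ for some $g$ supported in $[0,b]$ with $\|g\|_2=1$. The integrand is supported in an interval of length $b-|f|$. Hence $|\hat\varphi(f)|^2\le(b-|f|)\int|g(u+f)g(u)|^2du$, and integration gives (2).

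Call an even function $w\ge0$ on $[-1,1]$ *admissible* if $\int_{-1}^1w|\hat\varphi|^2df\le1$ for all $\varphi\in\Phi_1$. Define

$$c=\sup\{\langle\ln(w/2)\rangle:\ w\text{ admissible}\}. \tag{3}$$

By (2), $w=1/(1-|f|)$ is admissible. Conversely, the choice $\varphi=\psi_1$ gives $\langle w(1-|f|)^2\rangle\le1/2$ for every admissible $w$. Since $\langle\ln(1-|f|)\rangle=-1$, Jensen's inequality yields

$$1-\ln2\le c\le2-2\ln2.$$

## 3 Modulation Depth

Consider jointly stationary sequences $Y_j$ and $G_j$ of finite variance, with $Y=\mathbb EY+G+z$. Here $G$ is centered Gaussian with spectral density $Q$, and $z$ is uncorrelated with $G$ at all lags. Let $S$ be the density of the absolutely continuous part of the spectrum of $z$. Integrals without limits in this section run over $[-\frac12,\frac12]$.

The first lemma is a form of the familiar fact that the entropy of a spike train limits its information (MacKay and McCulloch, 1952).

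**Lemma 1.** *(a) If $Y$ takes nonnegative integer values, has mean $\kappa$, and $S$ is bounded away from zero, then*

$$\tfrac12\int\ln(1+Q/S)\le\kappa+\kappa\ln(1+1/\kappa).$$

*(b) If $Y$ takes nonnegative real values and has mean 1, then for all $t\ge1$,*

$$|\{Q>t,\ S\le Q\}|\le C\,\frac{\ln 2t}{t}. \tag{4}$$

*Proof.* (a) We may assume $G\ne0$. For blocks of length $k$, bound the conditional entropy of $G$ by that of a Gaussian with the covariance of the linear estimation error. This gives

$$I(G;Y)\ge\tfrac12\ln\det\mathrm{Cov}(Y)-\tfrac12\ln\det\mathrm{Cov}(z).$$

By Szegő's theorem, $k^{-1}\ln\det$ of a stationary covariance matrix tends to the integral of the logarithm of the absolutely continuous density (Grenander and Szegő, 1958). On the other hand, $I(G;Y)/k$ is at most the entropy of a geometric variable of mean $\kappa$, which is $\ln(1+\kappa)+\kappa\ln(1+1/\kappa)$.

(b) Apply (a) to conditionally independent Poisson counts with means $Y_j/t$. The result is $\int\ln(1+Q/(S+t))\le Ct^{-1}\ln2t$. On the set in (4) the integrand is at least $\ln(3/2)$. ∎

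**Lemma 2.** *There is an absolute $\epsilon_0>0$ with the following property. Suppose that $Y\ge0$, $\mathbb EY=1$ and $\int S/(Q+S)\le\epsilon$, where $0<\epsilon\le\epsilon_0$ and $0/0=0$. Put $L=\ln(1/\epsilon)$ and $L'=L-16\ln L$. Then*

$$\int\min(Q,1)\le\frac1{2L'}.$$

*Proof.* Whenever the Gaussian part falls below $-1$, the remainder must compensate, and so must carry information about it. We bound this information from both sides.

Put $\sigma^2=\int\min(Q,1)$. We may assume $\sigma^2\ge1/(2L)$. Let $a=\min(1,1/Q)$. Filter $G$ with frequency response $a$, add an independent Gaussian sequence of density $a(1-a)Q$, and call the result $G'$. Its density is $\min(Q,1)$. It is uncorrelated with $G''=G-G'$, and hence independent of it.

Let $\rho=1+\min(Q,1/\epsilon)$. Since $|\{S>Q\}|\le2\epsilon$, inequality (4) gives $|\{Q>t\}|\le2\epsilon+Ct^{-1}\ln2t$. Therefore

$$\int\rho\le CL^2,\qquad\int\frac S{S+\rho}\le\epsilon+|\{Q>1/\epsilon\}|\le C\epsilon L. \tag{5}$$

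Put $\theta=L^{-4}$. Let $\xi$ be a further independent Gaussian sequence with density $\theta^2\rho$, so that $\mathbb E\xi_0^2\le CL^{-6}$. Define

$$W=Y-G'+\xi=1+G''+z+\xi.$$

*Step 1: information at one site.* Let $\delta=1/L$, and consider the events

$$\mathcal A=\{G'_0\le-1-2\delta\},\qquad\mathcal D=\{W_0\le1+\delta\}.$$

Since $Y_0\ge0$, we have $\Pr(\mathcal D\mid\mathcal A)\le\Pr(\xi_0\le-\delta)\le CL^{-4}$. Put $q=\Pr(\mathcal D)$. Using $W_0\ge\xi_0-G_0'$ on $\mathcal D$ and the Cauchy–Schwarz inequality,

$$1=\mathbb EW_0\ge(1+\delta)(1-q)-2\sqrt q.$$

Thus $q\ge\delta^2/16$, and $q-\Pr(\mathcal D\mid\mathcal A)\ge\delta^2/32$ for large $L$. Data processing and Pinsker's inequality give

$$I(G'_0;W_0)\ge2\Pr(\mathcal A)\,(\delta^2/32)^2. \tag{6}$$

*Step 2: adding over sites.* From now on, symbols without subscripts denote blocks of length $k$, and $\mathsf h$ is differential entropy. We use the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009, Proposition 3.3). It states that if unit vectors $u_j$ and weights $c_j\ge0$ satisfy $\sum c_ju_ju_j^T=\mathrm{Id}$, then $\mathsf h(V)\le\sum c_j\mathsf h(u_j\cdot V)$ for every random vector $V$ of finite entropy.

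Let $\Gamma=\mathrm{Cov}(G')^{-1/2}G'$, a standard Gaussian vector. Then $G'_j=\sigma u_j\cdot\Gamma$ for unit vectors $u_j$. Moreover $\sigma^2\sum u_ju_j^T=\mathrm{Cov}(G')\le\mathrm{Id}$, because the density of $G'$ is at most 1. Complete this sum to the identity with further rank-one terms.

The Brascamp–Lieb inequality is an equality for $\Gamma$. Apply it to the law of $\Gamma$ given $W$, average, and subtract. This gives $I(\Gamma;W)\ge\sum c_jI(u_j\cdot\Gamma;W)$. Dropping the added terms,

$$I(G';W)\ge k\sigma^2I(G'_0;W_0). \tag{7}$$

*Step 3: an upper bound.* Choose a matrix $T$ with $T\,\mathrm{Cov}(\xi)T^T=\mathrm{Id}$ and $T\,\mathrm{Cov}(z)T^T=\mathrm{diag}(\gamma_i)$. Put

$$\tau_k=\frac1k\sum_i\frac{\gamma_i}{1+\gamma_i}.$$

We first show that $\tau_k$ is small. Let $\Sigma=\mathrm{Cov}(z+\xi)$ and $v_\omega=(e^{2\pi ij\omega})_{j\le k}$. The function $F_k(\omega)=v_\omega^*\Sigma v_\omega/k$ is the Fejér mean of the spectral measure of $z+\xi$, so it tends to $S+\theta^2\rho$ almost everywhere. By Cauchy–Schwarz, $v_\omega^*\Sigma^{-1}v_\omega\ge k/F_k$. Hence

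$$1-\tau_k=\frac1k\mathrm{tr}\big(\mathrm{Cov}(\xi)\Sigma^{-1}\big)=\frac1k\int\theta^2\rho\;v_\omega^*\Sigma^{-1}v_\omega\ge\int\frac{\theta^2\rho}{F_k}.$$

Fatou's lemma and (5) give

$$\limsup_k\tau_k\le\int\frac S{S+\theta^2\rho}\le C\epsilon L^9. \tag{8}$$

Split $V=TW$ into $V_1$, the coordinates with $\gamma_i\le1$, and $V_2$, the remaining $d$ coordinates. Both $d$ and $\sum_{\gamma_i\le1}\gamma_i$ are at most $2k\tau_k$. Since $G'$ is independent of $G''$, and $\xi$ is independent of $(G',G'',Y)$,

$$I(G';W)\le I(G';V\mid G'')\le\mathsf h(V_1\mid G'')+\mathsf h(V_2\mid V_1)-\tfrac k2\ln2\pi e.$$

Subtracting the contribution of $G''$ from $V_1$ and using the Gaussian entropy bound,

$$\mathsf h(V_1\mid G'')\le\tfrac{k-d}2\ln2\pi e+k\tau_k.$$

The variance of $V_2$ is uncontrolled, so we use the first moment of $W$ instead. We have $\mathbb E|W_j|\le3$, and so $\mathsf h(W_j)\le\ln6e$. Write $W=K_1V_1+K_2V_2$, where $K_1$ and $K_2$ consist of columns of $T^{-1}$. All singular values of $T^{-1}$ are at least $\theta$, since $\mathrm{Cov}(\xi)\ge\theta^2\mathrm{Id}$. Thus $\det(K_2^TK_2)\ge\theta^{2d}$. By the Cauchy–Binet formula, some set $J$ of $d$ rows of $K_2$ has a determinant of modulus at least $\theta^d\binom kd^{-1/2}$. Changing variables from $V_2$ to $(W_j)_{j\in J}$ at fixed $V_1$ gives

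$$\mathsf h(V_2\mid V_1)\le d\ln\frac{6e}\theta+\frac d2\ln\frac{ek}d.$$

The right side increases with $d$ on $[0,k]$. Together with (8), these bounds give

$$\limsup_k\ I(G';W)/k\le C\epsilon L^{10}. \tag{9}$$

*Step 4: comparison.* From (6), (7), (9) and $\sigma^2\ge1/(2L)$ we get $\Pr(\mathcal A)\le C\epsilon L^{15}$. Since $1/(2L)\le\sigma^2\le1$, the Gaussian tail estimate gives

$$\Pr(\mathcal A)\ge C^{-1}L^{-1/2}\exp\Big(-\frac1{2\sigma^2}-8\Big).$$

Hence $1/(2\sigma^2)\ge L-16\ln L$ for large $L$. ∎

We now return to continuous time.

**Corollary.** *Suppose that an encoder in either class has $E\le\epsilon\le\epsilon_0$. Put $\tilde P=\min(P,\frac12)$ and $F=\{P>\frac12\}$. Then $2L'\tilde P$ is admissible and $|F|\le(2/L')^{1/3}$. If the encoder is Poisson and its rate is band-limited to $[-1,1]$, then also $\int_{-1}^1\tilde P\le1/(2L')$.*

*Proof.* For $\varphi\in\Phi_1$ let $Y_j=(\varphi*x)(j/2)$. This sequence is nonnegative with mean 1. Its variance is finite, because $\sum_j\sup_{[j,j+1]}\varphi\le\|\varphi\|_1+\|\varphi'\|_1<\infty$. Sampling causes no aliasing, so at $\omega=f/2$,

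$$Q=2P|\hat\varphi|^2,\qquad S=2Z|\hat\varphi|^2. \tag{10}$$

By (1), $S/(Q+S)\le r$. Also $\min(Q,1)\ge2\tilde P|\hat\varphi|^2$. Lemma 2 now gives $\int_{-1}^1\tilde P|\hat\varphi|^2\le1/(2L')$.

Taking $\varphi=\psi_1$ gives $\frac23|F|^3\le\int_F(1-|f|)^2df\le1/L'$. For a band-limited rate, apply Lemma 2 to $Y_j=x(j/2)$. ∎

## 4 Signal Encoding

We next show that the depth allowed by the corollary can be reached. The in-band part of the rate need not be nonnegative. It only has to extend to a nonnegative process once other frequencies are added.

On a circle, such an extension exists when a Toeplitz matrix is positive semidefinite. Our problem is therefore related to the extreme eigenvalues of random Toeplitz matrices (Sen and Virág, 2013), and the weight in (2) is the variance profile of the balanced matrices of Basak and Bose (2010). We need no result from those papers.

Let $\mathcal H$ be the Hilbert space of real square-integrable functions of the stimulus path. Time shifts act unitarily on $\mathcal H$, and each $y\in\mathcal H$ defines a stationary process $y(t)$. For $0\le a<1$, let $\Pi_a$ be the spectral projection onto $\{0\}\cup\{a\le|f|\le1\}$. The stimulus is ergodic, so the component of $y$ at frequency zero is $\mathbb Ey$.

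**Lemma 3.** *Fix $0<\delta<1/4$ and a bounded even $w\ge0$ such that $\int_{-1}^1w|\hat\varphi|^2\le1$ for all $\varphi\in\Phi_{1+\delta}$. Let $X$ be the stimulus filtered to have density $\sigma^2w$ on $a\le|f|\le1$ and zero elsewhere. Put*

$$D^2=\exp\Big(-\frac{1-\delta}{2\sigma^2}\Big).$$

*For all $\sigma$ below a threshold depending only on $\delta$ and $w$, the following hold.*

*(a) If $a=0$, some $x_0\ge0$ in $\mathcal H$ has $\|\Pi_0x_0-1-X\|\le2D$.*

*(b) If $a>0$, then $1+2D/\sqrt a+X$ is a limit of elements $\Pi_ax_0$ with $x_0\ge0$.*

*Proof.* We first show that every $y\ge0$ in the range of $\Pi_0$ satisfies

$$\mathbb E[y(1+X)]\ge-D\|y\|. \tag{11}$$

Fix a Schwartz function $g\in\Phi_\delta$ and put $g_2=\int t^2g(t)\,dt$. Choose $\kappa>0$ with $\kappa(1+g_2)\le\delta/8$. Define

$$M=\sup_\varphi\int\varphi(t)\big(-X(t)-\kappa t^2\big)\,dt,$$

where $\varphi$ ranges over the members of $\Phi_{1+\delta}$ with finite second moment.

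On each unit interval, $\sup X^2\le\int(2X^2+X'^2)$. Since $X$ is band-limited, it follows that $\mathbb E\sup_tX(t)^2/(1+t^2)\le C\sigma^2$. In particular, $M$ is unchanged if $\varphi$ is restricted to a countable subset that is dense for the norm of $L^1((1+t^2)dt)$. The inequality

$$-X-\kappa t^2\le\kappa+\frac{X^2}{4\kappa(1+t^2)}$$

then gives $\mathbb EM+\kappa g_2\le\delta/4$ for small $\sigma$.

Each variable in the supremum is Gaussian with variance at most $\sigma^2$. For such a supremum, Gaussian concentration (Ledoux, 2001) states that $\Pr(M>\mathbb EM+u)\le e^{-u^2/2\sigma^2}$ for $u\ge0$. Integrating the tail,

$$\mathbb E(M+\kappa g_2-1)_+^2\le2\sigma^2e^{-(1-\delta/4)^2/2\sigma^2}\le D^2. \tag{12}$$

Almost surely, the function $y(t)g(t)$ is nonnegative and integrable against $1+t^2$. Its Fourier transform is continuous and has zero mean square at every $|f|>1+\delta$. So it is almost surely $\bar y=\int yg\,dt$ times a member of $\Phi_{1+\delta}$, and

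$$-\int yg\,(1+X)\,dt\le(M-1)\bar y+\kappa\int t^2yg\,dt.$$

Take expectations and use stationarity:

$$-\mathbb E[y(1+X)]\le\mathbb E[(M+\kappa g_2-1)\bar y]\le D\|\bar y\|\le D\|y\|.$$

This proves (11).

(a) Let $v=1+X$, and let $v_0$ be the point nearest to $v$ in the closure of the convex cone $\{\Pi_0x_0:x_0\ge0\}$. The difference $y=v_0-v$ lies in the range of $\Pi_0$, is orthogonal to $v_0$, and has nonnegative inner product with the whole cone. The last property means $\mathbb E[yx_0]\ge0$ for all $x_0\ge0$, so $y\ge0$. By (11), $\|y\|^2=-\mathbb E[yv]\le D\|y\|$. The distance from $v$ to the cone is therefore at most $D$.

(b) Let $y\ge0$ lie in the range of $\Pi_a$. Because of the spectral gap, $\int y(t)\psi_a(t)\,dt=\mathbb Ey$ almost surely. The function $y\psi_a$ is nonnegative and band-limited to $[-2,2]$, so Fourier inversion bounds it by $4\mathbb Ey$. At $t=0$ this reads $y\le4\mathbb Ey/a$, whence $\|y\|\le2\mathbb Ey/\sqrt a$.

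Now (11) gives $\mathbb E[yv]\ge0$ for $v=1+2D/\sqrt a+X$. The argument of (a), with $\Pi_a$ in place of $\Pi_0$, shows that $v$ is at distance zero from the cone. ∎

It remains to turn a rate into spikes. Let $X$ be a filtered stimulus with density $P_0>0$ on $a\le|f|\le1$. Suppose that, as $R\to\infty$, an element $x_0\ge0$ has mean $1+o(1)$, and $x_0-\mathbb Ex_0-X$ has power $o(1/R)$ on this set. We claim that each class contains an encoder with

$$r(f)\le\frac{1+\beta(f)}{R\,P_0(f)}\quad(a\le|f|\le1),\qquad\beta\ge0,\quad\langle\beta\rangle=o(1). \tag{13}$$

Put $x_1=x_0/\mathbb Ex_0$. In the Poisson class, use the rate $\lambda x_1$. The decoder that inverts the filter from $m$ to $X/\mathbb Ex_0$ attains (13), and the Wiener filter does at least as well at almost every frequency.

In the class of all encoders, use a perfect integrate-and-fire neuron. It fires whenever $U+\lambda\int_0^tx_1$ crosses an integer, where $U$ is independent and uniform on $[0,1)$. Let $\Theta(t)$ be the fractional part of this quantity. Given $m$, each $\Theta(t)$ is uniform. Hence the spike train is jointly stationary with $m$, and $\Theta$ has variance $1/12$ and is uncorrelated with every function of $m$.

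Now $s/\lambda=x_1-\Theta'/\lambda$ in the sense of distributions. The last term has in-band power at most $\pi^2/(3\lambda^2)=o(1/R)$, and (13) follows as before.

## 5 Signal Estimation

**Theorem 1.** *In the model of Section 2, for either class of encoders with its own $R$,*

$$E^*=(1+o(1))\frac{\ln R}R\qquad(R\to\infty).$$

*Among Poisson encoders whose rate is band-limited to $[-B,B]$, the least error is $(4+o(1))\ln R/R$.*

*Proof.* For the lower bounds we may assume $E\le\epsilon=(\ln R)^2/R$. The corollary then applies with $L'\sim\ln R$. Put $\chi=1-|f|$, or $\chi=1$ if the rate is band-limited. In both cases $\langle\chi^2\tilde P\rangle\le1/(4L')$. Outside $F$, equation (1) gives $r\ge1/(1+R\tilde P)$. By Cauchy–Schwarz,

$$(\langle\chi\rangle-|F|)^2\le E\,\big\langle\chi^2(1+R\tilde P)\big\rangle\le E\Big(1+\frac R{4L'}\Big).$$

Since $|F|\to0$, we get $E\ge(4\langle\chi\rangle^2-o(1))\ln R/R$. The two values of $\langle\chi\rangle$ are $1/2$ and $1$.

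For the upper bounds, fix a small $\delta$ and put $\sigma^2=(1-2\delta)/(2\ln R)$. Then $D^2=o(1/R)$. By (2), Lemma 3(a) applies to $w=1/(1+\delta-|f|)$. Equation (13) gives

$$E\le\frac{\langle1/w\rangle+o(1)}{R\sigma^2}=\Big(\frac{1+2\delta}{1-2\delta}+o(1)\Big)\frac{\ln R}R.$$

For a band-limited rate, take $X=\sigma m$ and

$$\zeta(t)=\Big(\max_{|u|\le1}\big(-X(t+u)\big)-1\Big)_+,\qquad x_0=1+X+\frac{\psi_1*\zeta}{\int_{-1}^1\psi_1(t)\,dt}.$$

The last term is at least $(-X-1)_+$, so $x_0$ is nonnegative, and it is band-limited. The concentration argument in (12) gives $\|\zeta\|\le D$. Since $P_0=\sigma^2/2$, equation (13) gives $E\le(2+o(1))/(R\sigma^2)$. Letting $\delta\to0$ proves both upper bounds. ∎

The factor of four thus comes from rate fluctuations that are faster than any in the stimulus and that the decoder discards. They keep the rate nonnegative while its in-band part is modulated more deeply.

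## 6 Information Rate

For $I_{lb}$ it pays to give up a narrow band of low frequencies. The encoder can then use that band to adjust its baseline, as in Lemma 3(b).

**Theorem 2.** *In the model of Section 2, for either class of encoders with its own $R$, and with $c$ given by (3),*

$$I^*=B\,[\ln R-\ln\ln\ln R+c+o(1)]\qquad(R\to\infty).$$

*Proof.* Write $\ell=\ln\ln R$.

*Upper bound.* Let $\mathcal B=\{r>R^{-1/2}\}$. Outside $\mathcal B$ we have $Z\le P$ for $R\ge4$, and

$$r=\frac{(1-r)(Z+\eta)}P\ge\frac{1-R^{-1/2}}{RP}.$$

Consequently,

$$I_{lb}\le\ln R-\tfrac12|\mathcal B|\ln R+\langle1_{\mathcal B^c}\ln P\rangle+o(1). \tag{14}$$

Apply (4) and (10) with $\varphi=\psi_1$. Since $\ln_+P\le\ln_+Q-2\ln(1-|f|)$, we obtain

$$\langle1_{\mathcal B^c}(\ln_+P)^2\rangle\le C. \tag{15}$$

If $|\mathcal B|\ge\ell/\ln R$, then (14) and (15) give $I_{lb}\le\ln R-\ell/2+C$, which suffices.

Otherwise $E\le|\mathcal B|+R^{-1/2}\le2\ell/\ln R$, and the corollary applies with $L'\sim\ell$. The set $J=\mathcal B\cup F$ has $|J|\le C\ell^{-1/3}$, and

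$$w=\frac{2L'P\,1_{J^c}+1_J}{1+2|J|}$$

is admissible. By (3), $\langle1_{J^c}\ln P\rangle\le c-\ln\ell+o(1)$. By (15), the set $F\setminus\mathcal B$ contributes at most $C|F|^{1/2}=o(1)$ to the average in (14). This proves the upper bound.

*Lower bound.* If $w$ is admissible, so is $(1-t)\min(w,1/t)+t/2$ for $0<t<1$. Letting $t\to0$ shows that (3) may be restricted to weights $w_1$ that are bounded above and away from zero. Fix such a weight and put

$$w(f)=\frac1{1+\delta}\,w_1\Big(\frac f{1+\delta}\Big).$$

By scaling, $w$ satisfies the hypothesis of Lemma 3, and $\langle\ln w\rangle\to\langle\ln w_1\rangle$ as $\delta\to0$. Choose

$$a=(\ln R)^{-1-\delta},\qquad\sigma^2=\frac{1-\delta}{2(1+2\delta)\ell}.$$

Then $D^2/a=(\ln R)^{-\delta}\to0$. Lemma 3(b), with approximation error $1/R$, supplies an $x_0$ for which (13) holds with $P_0=\sigma^2w$. On $|f|<a$ we use $r\le1$. Since $a\ln R\to0$,

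$$I_{lb}\ge\ln R-\ln\ell+\langle\ln(w/2)\rangle+\ln\frac{1-\delta}{1+2\delta}-o(1).$$

Let $\delta\to0$ and take the supremum over $w_1$. ∎

At low rates a threshold encoder is optimal to leading order. Threshold encoders are familiar in this setting (DeWeese, 1996); the point here is the matching bound.

**Theorem 3.** *In the model of Section 2 with no voltage noise, for the class of all encoders,*

$$I^*\sim B(1-E^*)\sim\frac\lambda{1+\nu}\ln\frac B\lambda\qquad(\lambda/B\to0).$$

*Proof.* By (1), $B(1-E)\le I_{lb}$. It is enough to bound $I_{lb}$ from above and $1-E^*$ from below.

Fix $b>1$ so large that $q=1/((1+\nu)(1-1/b)^2)<1$, and put $\Delta=1/(2b)$. Keep each spike independently with probability $q$. Assign a kept spike at time $t$ to the integer $j$ with probability $\Delta\psi_b(j\Delta-t)$. These probabilities sum to 1 by Poisson summation.

The resulting counts have mean $\kappa=q\lambda\Delta$, and their conditional mean given $(m,s)$ is $q\Delta(\psi_b*s)(j\Delta)$. Averaging the multinomial covariances shows that the fluctuations about this conditional mean have density $q\lambda\Delta(1-q\hat\psi_b(f)^2)$ at $\omega=f\Delta$. This is bounded away from zero. In the notation of Lemma 1, for $|f|\le1$,

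$$\frac QS=\frac P{Z+\big(1/(q\hat\psi_b^2)-1\big)/\lambda}\ge\frac P{Z+\nu/\lambda}.$$

Lemma 1(a) gives $I_{lb}\le q\lambda\,[1+\ln(1+2b/(q\lambda))]$. Let $\lambda\to0$ and then $b\to\infty$.

For the other direction, sample at the times $t_j=(j+U)/2$, with $U$ independent and uniform on $[0,1)$. The values $m(t_j)$ are independent standard Gaussians. Fire at $t_j$ when $m(t_j)>u$, where $\Pr(m>u)=\alpha=\lambda/2$. Decode by sinc interpolation of the received amplitudes, with the mean removed and the best scalar gain. Since $\sum_j\mathrm{sinc}^2(2(t-t_j))=1$, this explains the same fraction of variance as at a single sample:

$$1-E\ge\frac{\big(\mathbb E[m1_{m>u}]\big)^2}{(1+\nu)\alpha-\alpha^2}\ge\frac{\alpha u^2}{1+\nu}. \tag{16}$$

Finally, $u^2\sim2\ln(1/\alpha)$ as $\alpha\to0$. ∎

The gain is already large at ordinary rates. Take the synapse of Manwani and Koch, with $n=1$, $p=0.4$ and $CV_a=0.6$, so that $1+\nu=3.4$. Let $B=50$ Hz and $\lambda=10$ Hz, and neglect voltage noise. Their encoder has $\mathbb EX^2=1/9$, so their bound is at most $\lambda/(18(1+\nu))$ nats per second, which is below 0.24 bits per second. The first inequality in (16), with $\alpha=0.1$, gives $1-E\ge0.093$. Hence the threshold encoder has $I_{lb}\ge-B\log_2E>7$ bits per second through the same synapse.

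## 7 Conclusions

For a white band-limited Gaussian stimulus and a linear read-out, the linear Poisson calculation misses the optimum in opposite directions at the two ends of the range. At low rates, without voltage noise, it understates the attainable $I_{lb}$ by an unbounded factor. At very high rates it predicts an error that no spike train attains, because it ignores negative firing rates.

Theorem 1 also quantifies redundancy. For each fixed $n$, the optimal error is asymptotic to

$$\frac{1-p+CV_a^2}{np}\cdot\frac B\lambda\ln\frac\lambda B.$$

The coefficient falls as $1/n$. For Poisson encoders it is $1+\nu$, which never falls below 1.

The logarithm comes from using an input of only one sign. Consider two half-wave rectifying Poisson neurons of the kind studied by Gabbiani (1996), with rates proportional to $m_+$ and $m_-$ and total mean rate $\lambda$. The difference of their rates is $\lambda\sqrt{\pi/2}\;m(t)$. Without voltage noise, subtracting their post-synaptic responses gives $E=1/(1+\pi R/4)$. At high rates such an ON–OFF pair therefore beats every single spike train with the same total rate by a factor of order $\ln R$.

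Our converses concern linear reconstruction and do not bound the full mutual information. They do not cover depressing or facilitating synapses. The optimal high-rate encoders are defined by a convex projection rather than a closed formula, and we have not evaluated $c$ beyond the bounds in Section 2.
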